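# MODEL-AGNOSTIC INVARIANT CAUSAL PREDICTION OVER ALL REPRESENTATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Invariant causal prediction declares a feature necessary after rejecting every candidate that omits it. When the representation is learned, the candidates are all functions of the remaining features and cannot be enumerated. We construct one test that handles all of them at once, and we prove that it is optimal. The test requires estimated density ratios between environments and a bound on their error. It assumes nothing about the response model or the encoder. It trains two critic functions with a convex loss and checks one held-out average, with finite-sample Type I error control however training turns out. Our main theorem shows that the minimum of this loss equals, up to sign, the best Type II error exponent attainable by any valid test. When the exponent is zero, no valid test has nontrivial power at any sample size. This gives feature selection with confidence from $d$ tests in place of $2^d$. We also obtain an exact criterion for weak Gaussian shifts and a sharp threshold for the number of random environments.

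## 1 INTRODUCTION

Invariant causal prediction (ICP) uses data from several environments to make confidence statements about the causes of a response (Peters et al., 2016). It tests whether the response has the same conditional law in every environment given a subset of features, and intersects the subsets that pass. The MAICP test of Anonymous (2026) brings this approach to concept scores from pretrained models. By adjusting for covariate shift with density ratios, it remains valid when the working response model is wrong.

MAICP fixes a dictionary, assumes that some subset of it is invariant, and enumerates the subsets. Its power depends on the chosen working class. Its authors leave open whether the method extends to end-to-end differentiable learning with Type I error control.

The question matters because learned coordinates mix concepts. The stable feature may be an unknown function of several scores, with no subset being invariant. Training an encoder and testing it on held-out data does not solve the problem. A rejection concerns that encoder only, whereas ICP must exclude every encoder that ignores a given feature. We therefore ask: *without a response model, when can data show that no invariant representation exists, and what is the best test for doing so?*

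### 1.1 Our Contributions

Let $E$ denote the environment. For a coordinate set $\mathcal T$ and a predictiveness level $v_0$, we test

$$H_0(\mathcal T):\quad \text{some measurable }\Phi\text{ has }Y\perp E\mid\Phi(\boldsymbol X_{\mathcal T})\text{ and predictiveness at least }v_0. \tag{1}$$

The key step is to replace $\Phi(\boldsymbol X_{\mathcal T})$ by a latent variable $U$ with

$$U\perp E\mid \boldsymbol X_{\mathcal T},\qquad Y\perp E\mid U. \tag{2}$$

Such a variable may know more about the response than the features do, but it knows nothing more about the environment. For given density ratios, this enlarges the null to a convex set. We prove that a model-agnostic test loses nothing through the enlargement.

**End-to-end validity.** The dual of (2) supplies a trainable test statistic. The test is valid in finite samples for every outcome of training and needs no overlap condition.

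**Exact optimality.** We determine the optimal Type II error exponent for (1), including the effect of estimated density ratios. One test attains it at all distributions with continuous features and a conditional response density or mass function (Theorems 3.2 and 3.3). When the number of labels or of environments is bounded, linear programs of polynomial size turn a sufficiently accurate working classifier into a powerful test (Proposition 3.5).

**What can be certified.** In a linear Gaussian model, $d+1$ weakly shifted environments certify every parent against all nonlinear encoders. Environments that are easy to tell apart certify nothing through invariance alone. For $K$ random environments, the transition occurs when $\log K$ crosses the information that the features carry about the environment (Section 4).

### 1.2 Related Work

**Invariant causal prediction.** Nonlinear ICP tests coordinate subsets (Heinze-Deml et al., 2018; Patel, 2026). Subset search is NP-hard (Gu et al., 2025), and Zhang et al. (2026) approach it by mixed-integer programming. Invariant risk minimization (Arjovsky et al., 2019) and neural adversarial invariance learning (Gu et al., 2024) estimate invariant predictors, while Yang et al. (2026) test a given fitted predictor. To our knowledge, none of this work provides a valid test of (1). Rosenfeld et al. (2021) show that nonlinear encoders can imitate invariance; Proposition 4.3 is an impossibility result in that spirit.

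**Conditional testing.** For a fixed conditioning variable, knowledge of the density ratios permits tests without a correct response model (Candès et al., 2018; Hu & Lei, 2024). With no restrictions, testing is impossible (Shah & Peters, 2020; Lee et al., 2024). Our converse adapts their device of hiding information in the fine structure of a continuous covariate, subject to keeping the density ratios accurate.

**Duality and information theory.** Wald et al. (2021) relate invariance to calibration in every environment. Minimizing conditional dependence over channels from the features gives the intrinsic information of Maurer & Wolf (1999); condition (2) allows a larger class of variables. Ji et al. (2023) use weak duality for model-agnostic bounds on treatment effects, and we use the same principle. Our exponent analysis follows Hoeffding (1965) and Csiszár (1984). What is new is the identification of the convex set that governs (1), its dual, and the matching converse.

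## 2 PRELIMINARIES

We observe i.i.d. copies of $(\boldsymbol X,Y,E)$. Here $\boldsymbol X\in\mathbb R^d$, $E\in\{1,\dots,K\}$, and $Y$ lies in a closed subset $\mathcal Y$ of a Euclidean space, possibly finite. Once $\mathcal T$ is fixed, write $X=\boldsymbol X_{\mathcal T}$ and let $P$ be the law of $Z=(X,Y,E)$. The norm $\|\cdot\|$ denotes total variation, which for probability vectors is half the $\ell_1$ distance. Let $\Delta_K$ be the probability simplex, with vertices $\mathbf 1_e$.

Fix a compact metric space $\mathcal A$ of predictions and a continuous score $v:\mathcal A\times\mathcal Y\to[0,1]$ that attains the value 1. Accuracy is one example. The predictiveness of a random element $U$ in a standard Borel space is

$$\mathbb V(U)=\max_{a(\cdot)}\ \mathbb E\,v(a(U),Y).$$

The maximum exists by the measurable maximum theorem. Fix $v_0\in[0,1)$.

**Assumption 2.1.** For some set $\mathcal S^*$ and measurable $\Phi^*$, we have $Y\perp E\mid\Phi^*(\boldsymbol X_{\mathcal S^*})$ and $\mathbb V(\Phi^*(\boldsymbol X_{\mathcal S^*}))\ge v_0$.

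The usual ICP assumption is the case where $\Phi^*$ is the identity and $v_0=0$. A positive $v_0$ excludes uninformative representations. This is needed when class frequencies agree across environments, since a constant is then invariant.

The density ratios are encoded by the environment classifier $\pi(x)=P(E=\cdot\mid X=x)\in\Delta_K$.

**Assumption 2.2.** An estimate $\widehat\pi$, fitted on independent data, satisfies $\mathbb E\|\pi(X)-\widehat\pi(X)\|\le r$ for a known $r\in[0,1]$.

We treat $\widehat\pi$ as fixed. If the bound can fail, its failure probability is added to the level. Let $\mathcal H$ be the set of all laws of $Z$ that satisfy (1) and Assumption 2.2. A test is *valid* if it has level $\alpha\in(0,1)$ on $\mathcal H$.

A law $P$ is *regular* if $P_X$ has no atoms and $P_{XY}\ll P_X\otimes\nu$ for some $\sigma$-finite $\nu$. The second requirement is automatic for discrete responses. Regularity is used only for converse results.

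## 3 TESTING ALL REPRESENTATIONS AT ONCE

### 3.1 Population-Level Invariance Test

For any $U$ defined jointly with $Z$, put

$$\operatorname{err}(U)=\mathbb E\big\|\mathbb P(E=\cdot\mid X,U)-\widehat\pi(X)\big\|.$$

**Definition 3.1.** A *pseudo-representation* is a variable $U$ with $Y\perp E\mid U$, $\mathbb V(U)\ge v_0$ and $\operatorname{err}(U)\le r$. Let $\overline{\mathcal H}$ be the set of laws of $Z$ that can be extended by such a variable, and define

$$\mathsf D(P)=\inf_{Q\in\overline{\mathcal H}}\mathrm{KL}(Q\,\|\,P).$$

Taking $U=\Phi(X)$ shows that $\mathcal H\subseteq\overline{\mathcal H}$. When $r=0$ and $\widehat\pi=\pi$, the condition on $\operatorname{err}(U)$ is the first relation in (2).

All that matters about a representation is the prediction $a\in\mathcal A$ that it makes and the probabilities $s\in\Delta_K$ that it assigns to the environments. Write $w=(a,s)\in\mathcal W=\mathcal A\times\Delta_K$. Under the null, the response cannot improve on $s$ as a forecast of the environment, and $w$ cannot improve much on $\widehat\pi(X)$. We assign a critic to each statement.

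A *certificate* $c=(\lambda,b,g,h)$ consists of numbers $\lambda,b\ge0$, a bounded continuous function $g(w,y)\in\mathbb R^K$, and a continuous function $h(w,x)\in[0,b]^K$. Define

$$
\begin{aligned}
\ell_c(z,w)&=\lambda\{v(a,y)-v_0\}+\langle g(w,y),\mathbf 1_e-s\rangle+\langle h(w,x),\mathbf 1_e-\widehat\pi(x)\rangle+br,\\
\varphi_c(z)&=\max_{w\in\mathcal W}\ \ell_c(z,w).
\end{aligned}\tag{3}
$$

The maximum is taken separately for each observation, so it dominates the output of every encoder. Certificates form a convex cone, and the training loss $\log\mathbb E_P\exp\varphi_c$ is convex in $c$.

**Theorem 3.2 (Duality).** *Every certificate has $\mathbb E_Q\varphi_c\ge0$ for all $Q\in\overline{\mathcal H}$. For every $P$,*

$$\inf_c\ \log\mathbb E_P\exp\varphi_c(Z)=-\mathsf D(P). \tag{4}$$

*Moreover, $\mathsf D(P)=0$ if and only if $P\in\overline{\mathcal H}$.*

### 3.2 Sample-Level Invariance Test

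Choose $c$ on a fitting pool by any method. Let $R_c$ bound the length of the range of $\varphi_c$. Given $n$ independent evaluation observations, reject when

$$\frac1n\sum_{i=1}^n\varphi_c(Z_i)<-R_c\sqrt{\frac{\log(1/\alpha)}{2n}}. \tag{5}$$

**Theorem 3.3 (Validity and optimality).** *Fix $\widehat\pi$, $r$, $v_0$ and $\alpha$.*

*(a) For every $c$ and $n$, the test (5) has level $\alpha$ on $\overline{\mathcal H}$ and hence is valid. Its Type II error at $P$ is at most*

$$\exp\Big\{n\log\mathbb E_P\exp\varphi_c+R_c\sqrt{n\log(1/\alpha)/2}\Big\}.$$

*(b) There is a fixed sequence $c_1,c_2,\dots$ with the following property. The test that rejects when any of $c_1,\dots,c_n$ rejects at level $\alpha/n$ is valid, and for every $P$,*

$$\liminf_{n\to\infty}-\frac1n\log P^n(\text{accept})\ge\mathsf D(P).$$

*(c) Every valid test has level $\alpha$ at every regular law in $\overline{\mathcal H}$. Consequently, for regular $P$, every sequence of valid tests satisfies*

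$$\limsup_{n\to\infty}-\frac1n\log P^n(\text{accept})\le\mathsf D(P).$$

*If $P$ is regular and $\mathsf D(P)=0$, every valid test has power at most $\alpha$ at $P$, for every $n$.*

There are thus two cases for regular $P$. If a pseudo-representation exists, no valid method can refute (1). Otherwise certificates refute it with exponentially small error, at the best possible exponent.

The null (1) is monotone in $\mathcal T$, because a function of fewer coordinates is also a function of more. Feature selection therefore needs only the $d$ sets that omit one coordinate.

> **Algorithm 1** ICP over all representations
>
> **Require:** Independent fitting and evaluation pools; $v_0$, $r$, $\alpha$.
>
> For $j=1,\dots,d$:
> 1. Set $\mathcal T=\{1,\dots,d\}\setminus\{j\}$ and fit $\widehat\pi$.
> 2. Train $c$ on the fitting pool to reduce the average of $\exp\varphi_c$.
> 3. Apply (5) at level $\alpha/d$.
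>
> **Ensure:** The set $\widehat{\mathcal S}$ of indices whose test rejects.

Let $\mathcal S^\dagger$ be the set of $j$ for which no $U$ satisfies (2) and $\mathbb V(U)\ge v_0$ when $\mathcal T$ omits only $j$. Under Assumption 2.1, $\mathcal S^\dagger\subseteq\mathcal S^*$.

**Corollary 3.4.** *Suppose Assumption 2.1 holds, and Assumption 2.2 holds for each $j$. Then $\mathbb P(\widehat{\mathcal S}\subseteq\mathcal S^*)\ge1-\alpha$ at every sample size. If $r=r_n\to0$, $\alpha=1/n$, and steps 2–3 use the test of Theorem 3.3(b), then $\mathbb P(\widehat{\mathcal S}=\mathcal S^\dagger)\to1$.*

Any known rate $r_n\to0$ suffices, however slow.

### 3.3 Computational Complexity

Suppose $\mathcal A$ and $\mathcal Y$ are finite. Put $L=|\mathcal Y|$ and $k=\min(K,L)$. Define

$$
\begin{aligned}
\operatorname{dep}(U)&=\mathbb E\|\mathbb P(E=\cdot\mid U,Y)-\mathbb P(E=\cdot\mid U)\|,\\
\Gamma&=\inf_U\big\{(v_0-\mathbb V(U))_++\operatorname{dep}(U)+(\operatorname{err}(U)-r)_+\big\},
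\end{aligned}
$$

where $U$ ranges over all variables defined jointly with $Z\sim P$.

**Proposition 3.5.** *We have $\Gamma>0$ if and only if $\mathsf D(P)>0$. Fix $\epsilon\in(0,1)$ and let $N=2+|\mathcal A|KL(k/\epsilon+2)^{k-1}$. Take any working classifier $\widehat q(y,e\mid x)$ and $m$ fresh covariate vectors. Linear programs of size polynomial in $m$ and $N$ produce a statistic $\widehat\varphi$ whose range has length at most 7 and whose mean is nonnegative on $\overline{\mathcal H}$. With probability at least $1-e^{-t}$,*

$$\mathbb E_P\widehat\varphi\le-\Gamma+2\epsilon+14\,\mathbb E\|\widehat q(\cdot\mid X)-P(\cdot\mid X)\|+C\sqrt{(N+t)/m},$$

*where $C$ is an absolute constant.*

The working classifier affects only power. When the three error terms total at most $\Gamma/2$, order $\Gamma^{-2}$ evaluation observations suffice at fixed error levels. There is no conflict with the NP-hardness of subset search, because (1) is a larger null.

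The proof replaces $\mathcal W$ by a finite grid. On this grid, the critics may be arbitrary bounded neural networks, and the maximum may be replaced by its log-sum-exp upper bound. The statistic can then be trained by gradient descent and remains valid.

## 4 EXAMPLES AND RESULTS

We now take $r=0$ and $\widehat\pi=\pi$, and call $\mathcal T$ *refutable* if $\mathsf D(P)>0$.

**Reversed spurious correlations.** The image experiments of Anonymous (2026) reverse the association between a label and a spurious attribute. The following model describes that design.

**Proposition 4.1.** *Let two environments be equally likely, with a balanced binary label in each. Suppose $X\mid Y=y$ has law $G_y$ in the first and $G_{1-y}$ in the second. Let the score be accuracy, and let $p$ be the Bayes accuracy within one environment. Then $\mathcal T$ is refutable if and only if $v_0>3/2-p$.*

For the rest of this section $v_0=0$, so only invariance is tested.

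**Gaussian shifts.** Let $(X,Y)\mid E=e\sim\mathcal N(t(\mu_e,\tau_e),\Sigma)$, where $\Sigma\succ0$ and the shifts are centered so that $\mathbb E\mu_E=0$ and $\mathbb E\tau_E=0$. Put $\beta=\Sigma_{XX}^{-1}\Sigma_{XY}$ and

$$\varrho=\min\left\{\frac{(2\gamma-\beta)^\top\Sigma_{XX}(2\gamma-\beta)}{\Sigma_{YY}}:\ \gamma^\top\mu_e=\tau_e\text{ for all }e\right\},$$

with $\min\varnothing=\infty$. The ellipsoid that appears here is a relative of the extreme bounds of Leamer (1978).

**Theorem 4.2.** *If $\varrho\le1$, then $\mathcal T$ is not refutable for any $t$. If $\varrho>1$, it is refutable for all sufficiently small $t>0$.*

*In particular, consider an acyclic linear structural model with independent nondegenerate Gaussian noises. Take one observational environment and $d$ others, where the $i$th adds $t$ to the noise of $X_i$. For all sufficiently small $t>0$, $\mathcal S^\dagger$ is the parent set of $Y$.*

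**Recognizable environments.** Strong shifts behave differently, because an encoder can recognize the environment and adapt to it.

**Proposition 4.3.** *Let $\widehat e(X)$ be any classifier of the environment.*

*(a) $P$ is within total variation $\eta=P(\widehat e(X)\ne E)$ of $\mathcal H$. Hence every valid test has power at most $\alpha+n\eta$.*

*(b) Suppose $\mathcal Y$ is finite, $P(Y=y\mid E=e)\ge\zeta>0$ for all $y,e$, and $P(\widehat e(X)\ne e\mid E=e)\le\zeta^2/4$ for all $e$. Then $\mathcal T$ is not refutable.*

Part (b) holds for every response mechanism with such label frequencies, even under full overlap.

**The number of environments.** Let $|\mathcal Y|=L$. Draw parameters $\theta_1,\dots,\theta_K$ independently from a common law, and give equal weight to the environments $P^{\theta_e}$. Suppose $P_X^\theta$ has density $\omega_\theta$ with respect to $\bar P=\mathbb E_\theta P_X^\theta$. For random $\theta$ and $X\sim P_X^\theta$, put $\imath=\log\omega_\theta(X)$. Its mean is the mutual information $I(\theta;X)$. Define

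$$J_\infty=\inf_\kappa\ \mathbb E_\theta\|P_Y^\theta-\kappa P_X^\theta\|,$$

where $\kappa$ ranges over Markov kernels from features to labels. This measures the variation in label frequencies that $X$ cannot account for.

**Theorem 4.4.** *For all $t,u>0$:*

*(a) With probability at least $1-e^{-2Ku^2}$ over the environments,*

$$\sqrt{2\mathsf D(P)}\ \ge\ J_\infty-\frac L2\Big\{e^{-t/2}+\mathbb P(\imath>\log K-t)\Big\}-u.$$

*(b) Proposition 4.3(a) holds with $\mathbb E\eta\le e^{-t}+\mathbb P(\imath\le\log K+t)$.*

*(c) Suppose all environments share a mechanism $q^*(y\mid\boldsymbol X_{\mathcal S^*})$ that is not almost surely a function of $\boldsymbol X_{\mathcal T}$. Suppose also that a bounded function of $\boldsymbol X$ with mean zero under almost every $P^\theta$ must vanish almost surely. Then $J_\infty>0$.*

Hence, when $\imath$ concentrates and $J_\infty$ stays positive, the threshold is $\log K\approx I(\theta;X)$. For example, start from a model as in (c) and append $m$ independent background coordinates. Give each its own i.i.d. environment parameter, about which it carries information $I_0\in(0,\infty)$. Averaging $\kappa$ over the background shows that $J_\infty$ is unchanged, while $\imath/m\to I_0$ in probability. If $\log K\ge(1+\epsilon)mI_0$, the exponent is at least $J_\infty^2/2-o_p(1)$. If $\log K\le(1-\epsilon)mI_0$, the distance to $\mathcal H$ tends to zero in probability.

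## 5 DISCUSSION AND LIMITATIONS

Model-agnostic ICP extends to learned representations with finite-sample error control, and (4) gives its exact statistical limit. Selected features are parents of $Y$ whenever the parent set satisfies Assumption 2.1.

Several limitations remain. The method needs a known bound $r$, which differs from the rate condition that MAICP places on its weighted learner. Protection against all encoders can yield fewer selected features than subset enumeration. The converse uses irregular encoders and response laws, so additional assumptions can permit more powerful tests. The optimality statement concerns each hypothesis (1) separately, with $\widehat\pi$ and $r$ fixed. Finally, the test in Theorem 3.3(b) is a theoretical construction, and we have not evaluated trained certificates empirically.

## APPENDIX

## A TECHNICAL PROOFS

Besides standard concentration and empirical-process inequalities, we use two classical results.

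- *Minimax theorem* (Sion, 1958). Suppose $F$ is concave and upper semicontinuous in its first argument on a compact convex set, and convex and continuous in its second argument on a convex set. Then $\max\inf F=\inf\max F$.
- *Stein's lemma* (Cover & Thomas, 2006). Tests with $Q^n(\text{reject})\le\alpha<1$ satisfy $\limsup-n^{-1}\log P^n(\text{accept})\le\mathrm{KL}(Q\|P)$.

### A.1 Proof of Theorem 3.2

Call a law $M$ of $(Z,W)$, where $W=(A,S)\in\mathcal W$, *feasible* if

$$M(E=\cdot\mid W,Y)=S,\qquad \mathbb E_Mv(A,Y)\ge v_0,\qquad\operatorname{err}(W)\le r. \tag{6}$$

**Lemma A.1.** *A law belongs to $\overline{\mathcal H}$ exactly when it is the $Z$-marginal of a feasible law. Moreover, $\inf_c\mathbb E_M\ell_c$ equals $0$ if $M$ is feasible and $-\infty$ otherwise.*

*Proof.* Given a pseudo-representation $U$, let $A$ be its optimal prediction and put $S=\mathbb P(E=\cdot\mid U)=\mathbb P(E=\cdot\mid U,Y)$. The tower property gives the first condition in (6), and Jensen's inequality gives $\operatorname{err}(W)\le\operatorname{err}(U)$. Conversely, under (6), $W$ is itself a pseudo-representation.

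The $g$-term of (3) has mean zero for every $g$ exactly when the first condition holds. Otherwise its mean is unbounded below. Next, $\operatorname{err}(W)$ is the total variation distance between the laws of $(W,X,E)$ and $(W,X,E')$, where $E'$ is drawn from $\widehat\pi(X)$. Continuous $[0,1]$-valued functions determine this distance. So for fixed $\lambda$ and $b$, the infimum over $h$ of the mean of the remaining terms is

$$\lambda\{\mathbb E_Mv(A,Y)-v_0\}+b\{r-\operatorname{err}(W)\}. \tag{7}$$

Minimizing over $\lambda,b\ge0$ finishes the proof. □

Since $\varphi_c\ge\ell_c$, the lemma gives $\mathbb E_Q\varphi_c\ge0$ on $\overline{\mathcal H}$. By the Gibbs variational formula,

$$\log\mathbb E_P\exp\varphi_c\ge\mathbb E_Q\varphi_c-\mathrm{KL}(Q\|P)\ge-\mathrm{KL}(Q\|P).$$

Write $-t\le0$ for the infimum in (4). We have shown that $t\le\mathsf D(P)$, so for the reverse inequality we may assume $t<\infty$.

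Define

$$F(M,c)=\mathbb E_M\ell_c-\mathrm{KL}(M_Z\|P),\qquad\mathcal M_B=\{M:\mathrm{KL}(M_Z\|P)\le B\}.$$

The set $\mathcal M_B$ is convex and weakly compact, because relative entropy has compact sublevel sets and $\mathcal W$ is compact.

The map $M\mapsto\mathbb E_M\ell_c$ is continuous on $\mathcal M_B$. Indeed, by Lusin's theorem, $\widehat\pi$ agrees with a continuous $[0,1]^K$-valued function outside a set of $P$-probability at most $\eta$. Every $M\in\mathcal M_B$ gives that set mass at most $(B+\log2)/\log(1/\eta)$. The map is therefore a uniform limit of continuous maps. It follows that $F(\cdot,c)$ is concave and upper semicontinuous on $\mathcal M_B$.

Let $\mathcal C$ be the convex hull of $0$ and finitely many certificates, with $|\ell_c|\le B/2$ on $\mathcal C$. For $c\in\mathcal C$, the Gibbs formula gives

$$\max_{M\in\mathcal M_B}F(M,c)=\log\mathbb E_P\exp\varphi_c\ge-t.$$

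The maximum is attained by $dM_Z\propto\exp(\varphi_c)\,dP$, with $W$ a measurable maximizer in (3). This law lies in $\mathcal M_B$ since its density is at most $e^B$. The minimax theorem now gives one $M$ with $F(M,c)\ge-t$ for all $c\in\mathcal C$. Taking $c=0$ shows that $M\in\mathcal M_t$.

The closed sets $\{M\in\mathcal M_t:F(M,c)\ge-t\}$ thus have the finite intersection property, so they have a common point $M$. It satisfies $\mathbb E_M\ell_c\ge-t$ for every $c$ and is feasible by Lemma A.1. Hence $M_Z\in\overline{\mathcal H}$ and $\mathrm{KL}(M_Z\|P)\le t$, which proves (4). If $t=0$, then $M_Z=P$, which proves the last assertion. □

### A.2 Proof of Theorem 3.3

**Part (a).** The level follows from Theorem 3.2 and Hoeffding's inequality. The Type II bound is Markov's inequality applied to $\exp\sum_i\varphi_c(Z_i)$.

**Part (b).** For rational $\lambda,b$ and each integer bound on $g$, choose countably many pairs $(g,h)$ that are dense for locally uniform convergence. Enumerate the resulting certificates. Since $\mathcal W$ is compact, every $\varphi_c$ is a bounded pointwise limit of functions $\varphi_{c_j}$. Dominated convergence and (4) give

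$$\inf_j\log\mathbb E_P\exp\varphi_{c_j}=-\mathsf D(P)\quad\text{for every }P.$$

The combined test has level $\alpha$ on $\overline{\mathcal H}$ by a union bound. For each fixed $j$, part (a) at level $\alpha/n$ bounds its Type II error by $\exp\{n\log\mathbb E_P\exp\varphi_{c_j}+o(n)\}$. Optimizing over $j$ proves the claim.

**Part (c).** Fix $n$, a valid test $\psi$, and a regular $Q\in\overline{\mathcal H}$. Let $U$ be a pseudo-representation with optimal prediction $A$. Fix $\epsilon\in(0,1)$ and put $\eta=\epsilon(1-v_0)/8$. We approximate $Q^n$ by a mixture of samples from $\mathcal H$.

*Step 1: create slack in the score.* Choose $(a^\circ,y^\circ)$ with score 1. With probability $\epsilon$, independently of everything else, replace $(U,A,Y)$ by $(\circ,a^\circ,y^\circ)$, where $\circ$ is a new symbol. Invariance is preserved. By Jensen's inequality, $\operatorname{err}(U)$ does not increase. The expected score is now at least $v_0+8\eta$. Add an atom at $y^\circ$ to the dominating measure $\nu$.

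*Step 2: make $U$ finite.* Round $A$ and $S=\mathbb P(E=\cdot\mid U)$ to finite nets, so that $S$ moves by at most $\eta$ and the expected score falls by at most $\eta$. Rename the rounded pair $U$. Again $\operatorname{err}(U)\le r$. Both $\mathbb P(E=\cdot\mid U,Y)$ and $\mathbb P(E=\cdot\mid U)$ are conditional means of $S$, so both lie within $\eta$ of its rounded value. Thus $\operatorname{dep}(U)\le2\eta$.

Let $q(\cdot\mid u)$ be the current law of $Y$ given $U=u$. For a law $M$ of $(U,E,Y)$, call $\|M-M_{UE}\otimes q\|$ its *defect*. The current defect equals $\operatorname{dep}(U)$. Moving $M$ by $\eta$ in total variation changes its defect by at most $2\eta$.

*Step 3: create slack in the density ratios.* With probability $\eta$, redraw $E$ from $\widehat\pi(X)$. Call the resulting joint law $R$. Under $R$, we have $\operatorname{err}(U)\le(1-\eta)r$, defect at most $4\eta$, and expected score at least $v_0+7\eta$. Also $\|R_Z-Q\|\le\epsilon+\eta$ and $R_X=Q_X$.

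*Step 4: hide $U$ in the features.* Let $\kappa(u\mid x)$ be the law of $U$ given $X=x$ under $R$. By regularity and finiteness of $(U,E)$, the pair $(E,Y)$ has a conditional density $p(e,y\mid x,u)$ with respect to counting measure times $\nu$.

Partition the feature space into cells $C_1,\dots,C_m$ of $Q_X$-mass $1/m$, and draw independent uniform variables $\xi_1,\dots,\xi_m$. For $x\in C_i$, let $\Phi_\xi(x)$ be the $\xi_i$-quantile of $\kappa(\cdot\mid x)$ in a fixed ordering. Define $R_\xi$ by

$$X\sim Q_X,\qquad U=\Phi_\xi(X),\qquad(E,Y)\sim p(\cdot\mid X,U).$$

For any integrable $G$, the random variable

$$\int G(x)\,\mathbf 1\{\Phi_\xi(x)=u\}\,dQ_X(x) \tag{8}$$

has mean $\int G(x)\kappa(u\mid x)\,dQ_X(x)$. Its variance is at most $\max_i\int_{C_i}|G|\,dQ_X\cdot\int|G|\,dQ_X$, which tends to zero as $m\to\infty$.

First apply this with $G=p(e,y\mid\cdot,u)$, which is integrable for $\nu$-almost every $y$. Then (8) is the density $f_\xi(u,e,y)$ under $R_\xi$, and its mean is the density $f(u,e,y)$ under $R$. Since $\mathbb E_\xi|f_\xi-f|\le2f$, dominated convergence shows that the expected total variation distance between the two laws of $(U,E,Y)$ tends to zero.

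Next apply it with $G(x)=\|R(E=\cdot\mid x,u)-\widehat\pi(x)\|$ and sum over $u$. The sum is the error of $\widehat\pi$ under $R_\xi$. It has mean at most $(1-\eta)r$ and vanishing variance, and it is zero almost surely if $r=0$.

Therefore, with probability $1-o(1)$ over $\xi$, the law $R_\xi$ satisfies Assumption 2.2, has defect at most $6\eta$, and has expected score at least $v_0+6\eta$.

*Step 5: restore exact invariance.* For such $\xi$, use a maximal coupling given $(U,E)$ to replace $Y$ by a response with conditional law $q(\cdot\mid U)$. This changes $Y$ with probability at most $6\eta$ and leaves $(X,E)$ unchanged. The new law belongs to $\mathcal H$, with encoder $\Phi_\xi$. Hence $\mathbb E_{R_\xi^n}\psi\le\alpha+6n\eta$.

*Step 6: average.* Condition on $X_1,\dots,X_n$. If they lie in distinct cells, averaging over $\xi$ makes the variables $\Phi_\xi(X_i)$ independent with laws $\kappa(\cdot\mid X_i)$, exactly as under $R^n$. Two observations share a cell with probability at most $n^2/m$. Letting $m\to\infty$ gives

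$$\mathbb E_{Q^n}\psi\le\alpha+6n\eta+n(\epsilon+\eta).$$

Letting $\epsilon\to0$ proves the first assertion.

Now let $P$ be regular. Any $Q\in\overline{\mathcal H}$ with $\mathrm{KL}(Q\|P)<\infty$ is absolutely continuous with respect to $P$ and hence regular. Apply Stein's lemma to each such $Q$ and take the infimum. Finally, if $\mathsf D(P)=0$, then $P\in\overline{\mathcal H}$ by Theorem 3.2, so the first assertion applies to $P$ itself. □

### A.3 Proof of Corollary 3.4

If $j\notin\mathcal S^\dagger$, some $U$ satisfies (2) and $\mathbb V(U)\ge v_0$. It has $\operatorname{err}(U)=\mathbb E\|\pi-\widehat\pi\|\le r$, so $P\in\overline{\mathcal H}$. A union bound gives $\widehat{\mathcal S}\subseteq\mathcal S^\dagger\subseteq\mathcal S^*$ with probability at least $1-\alpha$.

If $j\in\mathcal S^\dagger$, apply Theorem 3.2 with $(\widehat\pi,r)=(\pi,0)$. Some certificate $c$ in the fixed sequence has $\mathbb E_P\exp\varphi_c<1$, and therefore $\mathbb E_P\varphi_c<0$. Replacing $(\pi,0)$ by $(\widehat\pi,r_n)$ raises this mean by at most $2br_n\to0$. The rejection threshold also tends to zero, so Hoeffding's inequality gives rejection with probability tending to one. □

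### A.4 Proof of Proposition 3.5

If $\mathsf D(P)=0$, a pseudo-representation exists and $\Gamma=0$. Conversely, for any $U$, take $W$ as in Lemma A.1. Then

$$\mathbb E_P\varphi_c\ge-\lambda(v_0-\mathbb V(U))_+-2\|g\|_\infty\operatorname{dep}(U)-b(\operatorname{err}(U)-r)_+.$$

So $\Gamma=0$ implies $\mathbb E_P\varphi_c\ge0$ for all $c$. Jensen's inequality and (4) give $\mathsf D(P)=0$.

Suppose $K\le L$. Restrict $s$ to the points of $\Delta_K$ with denominator $\lceil k/\epsilon\rceil$. They form an $\epsilon$-net of size at most $(k/\epsilon+2)^{k-1}$. Take $\lambda,b\in[0,1]$, $g\in[0,2]^K$ and measurable $h\in[0,b]^K$. Let $\varphi$ be the maximum of $\ell_c$ over the grid, plus $2\epsilon$. Its range has length at most $1+4+2=7$.

Rounding $S$ in a feasible law lowers the mean of the $g$-term by at most $2\epsilon$ and does not increase $\operatorname{err}(W)$. Hence $\varphi$ has nonnegative mean on $\overline{\mathcal H}$.

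Apply the minimax theorem over laws with $M_Z=P$ and $W$ on the grid, using continuous $h$. By (7),

$$
\begin{aligned}
\inf_c\mathbb E_P\varphi
&\le2\epsilon-\min_M\Big\{(v_0-\mathbb E_Mv(A,Y))_++2\,\mathbb E_M\|M(E=\cdot\mid W,Y)-S\|+(\operatorname{err}(W)-r)_+\Big\}\\
&\le2\epsilon-\Gamma.
\end{aligned}
$$

The last step holds because the middle term is at least $\operatorname{dep}(W)$, by the triangle and Jensen inequalities.

The vector $\vartheta=(\lambda,b,g)$ has at most $N$ coordinates. Define

$$G(\vartheta,x)=\min_{h(\cdot,x)}\sum_{y,e}\widehat q(y,e\mid x)\,\varphi(x,y,e).$$

Minimizing the average of $G$ over the $m$ covariates is a linear program. At any new $x$, another linear program gives $h(\cdot,x)$, with ties broken lexicographically. This defines $\widehat\varphi$.

Writing $h=bh'$ shows that $G$ is 5-Lipschitz in $\vartheta$ for the supremum norm. It is also bounded by an absolute constant. Dudley's entropy bound and the bounded differences inequality give a uniform deviation of at most $C'\sqrt{(N+t)/m}$, with probability at least $1-e^{-t}$. Passing from $P(\cdot\mid X)$ to $\widehat q$ and back costs at most $7\,\mathbb E\|\widehat q(\cdot\mid X)-P(\cdot\mid X)\|$ each time. These bounds give the claim.

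If $L<K$, let $s\in\Delta_L$ forecast the label, and use $\langle g(w,e),\mathbf 1_y-s\rangle$ as the $g$-term. The same proof applies because conditional independence and $\operatorname{dep}$ are symmetric in $Y$ and $E$. □

### A.5 Proof of Proposition 4.1

Here $X\perp E$. Let $m(x)=P(Y=1\mid X=x,E=1)$. The second environment has regression function $1-m$. Also $\mathbb Em=1/2$ and $\mathbb E|m-1/2|=p-1/2$.

For a prediction $A$ based on a pseudo-representation, $\kappa(x)=\mathbb P(A=1\mid X=x,E)$ does not depend on $E$. Its error is therefore at least

$$\tfrac12\mathbb E\{|\kappa-m|+|\kappa-1+m|\}\ge p-\tfrac12.$$

For equality, let $A$ be a fair coin given $(X,E)$, maximally coupled with $Y$. In each environment, each of the two types of error has probability $(p-1/2)/2$. So $(A,Y)$ has the same law in both environments, and $U=A$ satisfies (2) with accuracy $3/2-p$. Theorem 3.2 completes the proof. □

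### A.6 Proof of Theorem 4.2

After a linear change of coordinates, $\Sigma_{XX}=I$. Write

$$Y=t\tau_E+\beta^\top(X-t\mu_E)+\sigma\varepsilon,$$

where $\varepsilon$ is standard normal and independent of $(X,E)$. Then $\Sigma_{YY}=|\beta|^2+\sigma^2$.

*Suppose $\varrho\le1$.* A minimizer $\gamma$ has $\varsigma^2:=\gamma^\top(\beta-\gamma)+\sigma^2/4\ge0$. With an independent standard normal $\varepsilon'$, put

$$U=\gamma^\top X+\sigma\varepsilon/2+\varsigma\varepsilon'.$$

Then $U\perp E\mid X$, and

$$Y-U=(\beta-\gamma)^\top(X-t\mu_E)+\sigma\varepsilon/2-\varsigma\varepsilon'.$$

In every environment this residual has the same centered Gaussian law and is uncorrelated with $U$. Hence $Y\perp E\mid U$.

*Suppose $\varrho>1$.* We first derive a consequence of (2). Let $f=f(E)$ be centered, and put $\bar f=\mathbb E[f\mid X]$ and $B=\mathbb E[f\mid U]$. The first relation in (2) gives $B=\mathbb E[\bar f\mid U]$, so $2B-\bar f$ has the same variance as $\bar f$. The second gives $\operatorname{Cov}(f,Y)=\operatorname{Cov}(B,Y)$. By Cauchy–Schwarz,

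$$|\operatorname{Cov}(2f-\bar f,Y)|\le\operatorname{sd}(\bar f)\operatorname{sd}(Y). \tag{9}$$

There is a centered $f$ for which $u=\mathbb E[f\mu_E]$ satisfies

$$|2\mathbb E[f\tau_E]-\beta^\top u|>|u|\sqrt{\Sigma_{YY}}. \tag{10}$$

If the equations defining $\varrho$ are infeasible, choose $f$ with $u=0$ and $\mathbb E[f\tau_E]\ne0$. Otherwise the minimizing vector $2\gamma-\beta$ lies in the span of the $\mu_e$, and we choose $f$ with $u=2\gamma-\beta$. The left side of (10) is then $|u|^2$, and $|u|^2>\Sigma_{YY}$. In both cases, centering $f$ changes nothing because the shifts are centered.

We have $\pi_e(x)\propto P(E=e)\exp(t\mu_e^\top x-t^2|\mu_e|^2/2)$, and the softmax map has bounded second derivatives. Thus $\bar f(x)=t\,u^\top x+O(t^2(1+|x|^2))$ uniformly in $x$ for $t\le1$. The two sides of (9) equal $t$ times the corresponding sides of (10), up to $O(t^2)$. So (9) fails for small $t$, and $\mathcal T$ is refutable by Theorem 3.2.

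In the structural model, the $d$ shifts of the mean of $\boldsymbol X$ form a unitriangular matrix in causal order. The causal coefficient vector is therefore the only $\gamma\in\mathbb R^d$ with $\gamma^\top\mu_e=\tau_e$ for all $e$. Omitting a parent gives $\varrho=\infty$. Omitting any other coordinate leaves the parents as an invariant representation. □

### A.7 Proof of Proposition 4.3

**(a)** When $\widehat e(X)=u\ne E$, redraw $Y$ from $P(Y\in\cdot\mid\widehat e(X)=u,E=u)$, chosen arbitrarily if the conditioning event is null. This changes an observation with probability at most $\eta$ and preserves the law of $(X,E)$. It makes $\widehat e(X)$ an invariant representation.

**(b)** Let $L=|\mathcal Y|$ and let $p_e$ be the label law in environment $e$. For $u,y\in\mathcal Y$, define

$$q(y\mid u)=\Big(1-\frac{\zeta L}2\Big)\mathbf 1\{y=u\}+\frac\zeta2,\qquad T_e(u,y)=\frac{p_e(u)-\zeta/2}{1-\zeta L/2}\,q(y\mid u).$$

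Each $T_e$ is a law with $Y$-marginal $p_e$ and all entries at least $\zeta^2/4$. It suffices to find $U$ with $U\perp E\mid X$ such that $(U,Y)$ has law $T_e$ in environment $e$.

Let $\Pi_e$ be the set of laws of $(U,Y)$ with $Y$-marginal $p_e$. Given $M=(M_e)\in\prod_e\Pi_e$, put

$$\kappa(u\mid x)=\sum_yM_{\widehat e(x)}(u\mid y)\,P(y\mid X=x,E=\widehat e(x)).$$

Draw $U$ from $M_E(\cdot\mid Y)$ if $\widehat e(X)=E$, and from $\kappa(\cdot\mid X)$ otherwise. In either case the law of $U$ given $(X,E)$ is $\kappa(\cdot\mid X)$, so $U\perp E\mid X$.

Let $F_e(M)\in\Pi_e$ be the resulting law of $(U,Y)$ in environment $e$. It is affine in $M$ and differs from $M_e$ by at most $\zeta^2/4$ in each entry. The map $M\mapsto T+M-F(M)$ therefore sends the compact convex set $\prod_e\Pi_e$ into itself. By Brouwer's theorem it has a fixed point, at which $F(M)=T$. □

### A.8 Proof of Theorem 4.4

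The truncation and decoding arguments below follow those used for channel resolvability and importance sampling (Han & Verdú, 1993; Chatterjee & Diaconis, 2018).

**(a)** For a law $Q$, let $J(Q)$ be the infimum over $\kappa$ of the total variation distance between the laws of $(E,Y)$ and $(E,Y')$, where $Y'\sim\kappa(\cdot\mid X)$. This functional is 2-Lipschitz in total variation. It vanishes on $\overline{\mathcal H}$, as is seen by taking $\kappa(y\mid X)=\mathbb E[Q(y\mid U)\mid X]$ and using (2). Pinsker's inequality gives $\sqrt{2\mathsf D(P)}\ge J(P)$.

In our setting,

$$J(P)=\inf_\kappa\frac1{2K}\sum_e\sum_y\Big|P^{\theta_e}(Y=y)-\int\kappa(y\mid x)\,\omega_{\theta_e}(x)\,d\bar P(x)\Big|.$$

Let $\sigma_e$ be independent uniform signs. Symmetrization, followed by the contraction inequality for each label, gives

$$J_\infty-\mathbb EJ(P)\le L\,\mathbb E\sup_{0\le f\le1}\frac1K\sum_e\sigma_e\int f\omega_{\theta_e}\,d\bar P=\frac L2\,\mathbb E\int\Big|\frac1K\sum_e\sigma_e\omega_{\theta_e}\Big|\,d\bar P.$$

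Split each $\omega_{\theta_e}$ according to whether it exceeds $Ke^{-t}$. By Cauchy–Schwarz, the lower parts contribute at most

$$\Big(\frac1K\,\mathbb E\int\omega_\theta^2\,\mathbf 1\{\omega_\theta\le Ke^{-t}\}\,d\bar P\Big)^{1/2}\le e^{-t/2}$$

to the expected integral. The upper parts contribute at most $\mathbb P(\imath>\log K-t)$. Changing one environment changes $J(P)$ by at most $1/K$, so the bounded differences inequality completes the proof.

**(b)** Let $\widehat e(x)$ be the first $e$ with $\omega_{\theta_e}(x)>Ke^t$, or 1 if there is none. The true environment fails this inequality with probability $\mathbb P(\imath\le\log K+t)$. Every other parameter is independent of $X\sim\bar P$, so it passes with probability at most $e^{-t}/K$ by Markov's inequality. A union bound gives the claim.

**(c)** Suppose $J_\infty=0$. A minimizing sequence of kernels has a subsequence converging weak-* in $L_\infty(\bar P)^L$ to a kernel $\kappa$. Since $\omega_\theta\in L_1(\bar P)$, dominated convergence gives $P_Y^\theta=\kappa P_X^\theta$ for almost every $\theta$. Thus $q^*(y\mid\boldsymbol X_{\mathcal S^*})-\kappa(y\mid\boldsymbol X_{\mathcal T})$ has mean zero in almost every environment. By hypothesis it vanishes almost surely, which contradicts the assumption on $q^*$. □
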